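# Learning Description Logic Rules When the Closed World Assumption Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carin-$\mathcal{ALN}$ adds value and number restrictions to Horn rules. To learn such restrictions from a database, Kietz [2002] assumes that every example is described completely. We ask what can be learned when this is false: each fact is recorded only with probability $p$, a missing fact leaves no mark, and the learned rule must be accurate on the complete descriptions.

For every fixed and known $p>0$, we learn Kietz's class of rules to error $\varepsilon$ in time $(n/\varepsilon)^{O(1)}\exp(O(t^{1/3}\log^{2/3}(n/\varepsilon)))$. Here $n$ is the size of an example and $t$ is the largest number in a restriction. A lower bound, which matches for $\varepsilon\le 1/n$, shows that the class is polynomially learnable exactly if $t=O(\log n)$. A fixed description logic term can also be admitted on indeterminate variables exactly if it is monotone. If $p$ is unknown, even plain Horn rules need $n^{\Omega(\log n)}$ examples. The lower bounds are unconditional and hold for every representation of hypotheses.

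## 1 Introduction

Carin [Levy and Rousset, 1998] lets terms of a description logic (DL) occur as predicates in Horn rules. Rouveirol and Ventos [2000] suggested its $\mathcal{ALN}$ fragment as a hypothesis language for inductive logic programming. Kietz [2002] encoded these terms as determinate literals. This carries the learnability of determinate and local clauses [Džeroski et al., 1992; Kietz and Lübbe, 1994; Cohen, 1995] over to rules with depth-bounded DL-terms on head and determinate variables. He also observed that plain facts, read in an open world, never entail a nontrivial value or at-most restriction. He therefore closes the world locally: the facts listed about an object are taken to be all there are.

Databases often violate this assumption, and DL-terms are sensitive to that. One lost fact can falsify an at-least restriction, satisfy an at-most restriction, or change a value restriction in either direction. We know of no learnability result, positive or negative, for these constructs on randomly incomplete facts.

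We study the simplest model between the closed and the open world, in which each true fact is recorded independently with probability $p$. The rules remain polynomially learnable, for arbitrarily small constant $p$, under three conditions:

1. The numbers in restrictions on determinate variables are $O(\log n)$.
2. Indeterminate variables carry only monotone terms, taken from a fixed finite set.
3. The rate $p$ is known.

None of the conditions can be dropped. In each case, two candidate rules already force a superpolynomial number of examples. With complete facts, two candidates need only $O(1/\varepsilon)$ examples.

Section 2 defines the rules and the learning problem. Section 3 relates the problem to earlier work (3.1), constructs two statistical tests (3.2) and gives the learning algorithm (3.3). Section 4 proves the three lower bounds. The appendix contains the complete proofs of three analytic lemmas.

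## 2 Rules, Worlds and Missing Facts

The $\mathcal{ALN}$-terms are $\top$, $\bot$, $P$, $\neg P$, $C\sqcap D$, $\forall R.C$, $\geq m\,R$ and $\leq m\,R$, where $P$ is a unary and $R$ a binary predicate. The depth of a term is its nesting depth of $\forall$. An *ordinary literal* is a datalog atom, and a *DL-literal* has the form $[C](Y)$.

**Definition 1 (world, rule, coverage).** A *world* is a finite set $W$ of ordinary ground facts describing an object $o$. Exactly the listed facts are true in $W$. In particular, a constant $b$ satisfies

- $\neg P$ if $P(b)\notin W$;
- $\forall R.C$ if every $b'$ with $R(b,b')\in W$ satisfies $C$;
- $\geq m\,R$ (or $\leq m\,R$) if there are at least (at most) $m$ such $b'$.

A *rule* $c$ has a head $h(X)$ and a body of ordinary literals and DL-literals, containing neither constants nor $h$. It *covers* $W$, written $c(W)=1$, if some substitution with $X\mapsto o$ makes the body true. Otherwise $c(W)=0$.

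This is the reading intended by the local closed world assumption. Each example has its own facts, as in learning from interpretations.

Some predicates may be declared *determinate*, with given input positions. All worlds respect these declarations: no two facts of such a predicate agree on its inputs. One constant $k$ bounds all arities, depths and local parts.

**Definition 2 (the language $\mathcal L_t$).** The body of a rule in $\mathcal L_t$ has three parts.

1. A sequence of determinate literals. Their inputs are $X$ or outputs of earlier literals, and their outputs are distinct new variables. These variables and $X$ are called *determinate*. The depth of $X$ is 0, an output is one deeper than the deepest input of its literal, and no depth exceeds $k$.
2. Any number of *local parts*, each with at most $k$ literals. These are ordinary or of the form $[\geq m\,R](Y)$ with $1\le m\le k$. Different local parts share only determinate variables.
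3. Any number of literals $[C](Y)$, where $Y$ is determinate and $C$ has depth at most $k$ and numbers at most $t$.

This is the class of Theorem 5 in [Kietz, 2002], for unary heads and declared determinacy, extended by small at-least restrictions in local parts. An example from the train domain is

$$east(X)\leftarrow has\_car(X,Y),\ has\_load(Y,Z),\ triangle(Z),\ [\geq 3\,has\_car\sqcap\forall has\_car.short](X).$$

An incomplete record of such a train may show only two cars, no triangle, or a car without the fact *short*. After closing the world, each of these contradicts the correct rule.

**Definition 3 (learning from thinned worlds).** The *thinning* $[W]_p$ keeps each element of $W$ independently with probability $p$. Let $c$ be an unknown rule over $n$ given predicates, and let $\mathcal D$ be an unknown distribution on worlds with at most $n$ facts. A learner knows $n,t,\varepsilon,p$ and receives independent examples $([W]_p,c(W))$ with $W\sim\mathcal D$. With probability at least $2/3$ it must return a hypothesis $c'$ with
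$$\Pr_{W\sim\mathcal D}[c'(W)\ne c(W)]\le\varepsilon .$$
A class is *polynomially learnable* if time $(n/\varepsilon)^{O(1)}$ suffices.

Throughout, $n\ge2$, $t\le n$, and $p\in(0,1)$ is a fixed rational. Implicit constants may depend on $p$ and $k$.

We first cut rules into small parts, as is usual for determinate and local clauses.

**Definition 4 (test).** A *$\kappa$-test* is a formula $\forall\bar Y(\varphi\to\psi)$ whose only free variable is $X$. The premise $\varphi$ is a possibly empty conjunction of at most $\kappa$ ordinary literals, and $\bar Y$ lists its variables other than $X$. The conclusion $\psi$ is one of the following:

- (a) $\bot$;
- (b) $[\geq m\,R](Y)$ or $[\leq m\,R](Y)$ with $m\le t$;
- (c) $\exists\bar Z\chi$, where $\chi$ is a conjunction of ordinary and at-least literals of total weight at most $\kappa$. An ordinary literal has weight 1, and $[\geq m\,R](Y)$ has weight $m\ge1$.

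**Lemma 1 (Decomposition into tests).** *There are a constant $\kappa$ and a set of $n^{O(1)}$ rules of $\mathcal L_t$, called pieces, with the following properties. The set can be constructed in polynomial time. Every rule of $\mathcal L_t$ is equivalent to a conjunction of pieces, and every conjunction of pieces is equivalent to a rule of $\mathcal L_t$. Every piece is equivalent to a conjunction of at most two $\kappa$-tests.*

*Proof.* The *support* of a determinate variable consists of the literal that introduces it and the supports of that literal's inputs. Its size is bounded in terms of $k$.

Since $\forall$ distributes over $\sqcap$, every term is a conjunction of *chains* $\forall R_1\ldots\forall R_l.D$, where $D$ is $\bot$, $P$, $\neg P$ or a number restriction. We take as pieces all bodies of the following two forms, up to renaming:

- a local part or a determinate literal, together with the supports of its determinate variables;
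- one chain on a determinate variable $Y$, together with the support of $Y$.

There are $n^{O(1)}$ of them. A determinate variable has at most one value in a world, so a body holds iff all its pieces hold. Conversely, any set of pieces forms a body of $\mathcal L_t$ after the variables other than $X$ are renamed apart.

A piece of the first form is a test of kind (c) with empty premise. A piece of the second form makes two statements. The first is that the support is satisfiable, which is again such a test. The second is that the support together with $R_1(Y,Y_1),\ldots,R_l(Y_{l-1},Y_l)$ implies $D(Y_l)$, where $Y_0=Y$. This is a test as well. For $D=\neg P$, move $P(Y_l)$ into the premise and conclude $\bot$. □

## 3 Induction from Thinned Worlds

### 3.1 The relation to attribute noise and population recovery

Learning from corrupted examples, with the error measured on clean ones, goes back to Shackelford and Volper [1988]. They learn $k$-DNF under attribute noise of known rate. Goldman and Sloan [1995] learn monomials when a uniform rate is unknown. Decatur and Gennaro [1995] handle noisy and missing attributes for statistical queries that each inspect logarithmically many attributes. A single local part or number restriction, however, can depend on all $n$ facts. Randomly missing relational facts were studied by Kuželka and Davis [2019], for fitting the weights of Markov logic networks.

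The closest technical work concerns *population recovery* [Dvir et al., 2012]. There one estimates the probability of a $d$-bit string within $\delta$ from corrupted samples. For marked erasures of any fixed rate this takes polynomial time [Moitra and Saks, 2013]. For bit flips it takes $\exp(\Theta(d^{1/3}\log^{2/3}(1/\delta)))$ samples when $d$ is large compared with $\log(1/\delta)$ [De et al., 2017; Polyanskiy et al., 2017]. From this line of work we borrow linear estimators found by linear programming, estimates on short arcs of the unit circle, and polynomials with a high-order zero at 1.

Our algorithm cannot proceed by estimating how often a rule holds. Section 4.2 shows that this needs $\exp(\Omega(n^{1/3}))$ examples already for $\forall r.P$. Instead we construct statistics that *detect* violations: their mean is almost 0 on worlds satisfying a test, and almost 1 or larger on all others. For the same reason, a lower bound for estimation is not yet one for learning. We have to hide a world among the positive examples of one rule and, at the same time, among the negative examples of another.

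### 3.2 Detecting violated conclusions

**Lemma 2 (Number restrictions).** *Let $0\le m\le t$, $0<\delta\le1/2$ and $\lambda=\ln((t+2)/\delta)$. For each of the conditions $K\ge m$ and $K\le m$ there is a function $g:\mathbb N\to\mathbb R$ with*
$$|g|\le\exp\big(O(\lambda+t^{1/3}\lambda^{2/3})\big)$$
*such that the following holds for every $K\in\mathbb N$ and $J\sim\mathrm{Bin}(K,p)$. If $K$ satisfies the condition, then $|\mathbb E\,g(J)|\le\delta$. Otherwise $\mathbb E\,g(J)\ge1$.*

*Proof.* We build a nonnegative function with only low frequencies that is at least 1 at 0 and tiny at all positive integers. Low frequencies can be recovered from $J$ at small cost. Nonnegativity lets us add one shifted copy for each violating value without cancellation. The complete proof is in appendix A.1. □

Only $K,J\le n$ will occur. The requirements are linear in $g(0),\ldots,g(n)$, so a linear program that minimises $\max|g|$ finds suitable values in polynomial time.

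For an existential conclusion, the sets of facts that witness it form a family $H$. We write $H[B]$ for the family of those members of $H$ that are contained in $B$.

**Lemma 3 (Existential conclusions).** *Fix $\kappa$ and let $0<\delta\le1/2$. There is a function $G$ on finite families of sets of size at most $\kappa$ with $|G|\le\delta^{-O(1)}$, computable in time polynomial in $1/\delta$ and the size of the family, with the following property. Let $H$ be such a family on a ground set $V$, and let $B=[V]_p$. If $H$ has no members, then $\mathbb E\,G(H[B])=1$. Otherwise $|\mathbb E\,G(H[B])|\le\delta$.*

*Proof.* The members of $H$ may overlap. Nevertheless, the probability that none survives is the same as for a random number of disjoint sets of size $\kappa$. That number can be tested for zero with a smoothed estimator, as in [Orlitsky et al., 2016; Polyanskiy et al., 2017]. The complete proof is in appendix A.2. □

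### 3.3 Learning Carin-$\mathcal{ALN}$ rules

**Theorem 1 (Learnability from thinned worlds).** *The class $\mathcal L_t$ is learnable from thinned worlds, with hypotheses in $\mathcal L_t$, using time and examples*
$$(n/\varepsilon)^{O(1)}\exp\big(O(t^{1/3}\ln^{2/3}(n/\varepsilon))\big).$$

*Proof.* Let $N=n^{O(1)}$ be the number of tests in Lemma 1. Put $\alpha=\varepsilon/N$ and $\delta=\alpha/(8n^\kappa)$.

*A score for one match.* Fix a test $T=\forall\bar Y(\varphi\to\psi)$ and a world $W$, and let $B=[W]_p$. A *match* is a substitution $\sigma$ for $X,\bar Y$ with $X\sigma=o$ and $\varphi\sigma\subseteq W$. There are at most $n^\kappa$ matches. For each we define a score $s_\sigma$ that depends only on $\sigma$ and $B\setminus\varphi\sigma$.

(a) If $\psi=\bot$, put $s_\sigma=1$.

(b) Let $\psi$ restrict the $R$-fillers of $Y$ by the number $m$. Let $u$ be the number of facts $R(Y\sigma,\cdot)$ in $\varphi\sigma$, and $J$ their number in $B\setminus\varphi\sigma$. If $u\le m$, put $s_\sigma=g(J)$, with $g$ from Lemma 2 for the bound $m-u$. If $u>m$, put $s_\sigma=0$ for an at-least restriction and $s_\sigma=1$ for an at-most restriction.

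(c) Let $\psi=\exists\bar Z\chi$. A *witness* is a subset of $W$ that consists, for some extension of $\sigma$, of the images of the ordinary literals of $\chi$ and of $m$ distinct suitable facts for each literal $[\geq m\,R](Y)$. Let $H$ be the family of the sets $F\setminus\varphi\sigma$ for all witnesses $F$. Put $s_\sigma=G(H[B\setminus\varphi\sigma])$, with $G$ from Lemma 3. The argument of $G$ can be listed in polynomial time from $B\cup\varphi\sigma$.

In each case $\mathbb E\,s_\sigma\ge1$ if $\psi\sigma$ is false in $W$, and $|\mathbb E\,s_\sigma|\le\delta$ otherwise.

*A score for the test.* We weight each visible match by the inverse of its survival probability [Horvitz and Thompson, 1952]:
$$S_T(B)=\sum_{\sigma:\ \varphi\sigma\subseteq B}p^{-|\varphi\sigma|}\,s_\sigma .$$
Here $|\varphi\sigma|$ counts distinct facts. The sum can be computed from $B$. The event $\varphi\sigma\subseteq B$ is independent of $s_\sigma$, so $\mathbb E\,S_T(B)$ is the sum of $\mathbb E\,s_\sigma$ over all matches in $W$. This sum has absolute value at most $\alpha/8$ if $W$ satisfies $T$. Otherwise it is at least $1-\alpha/8$.

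Now let $W\sim\mathcal D$ and put $\mu_T=\mathbb E[c(W)S_T([W]_p)]$. If $c$ implies $T$, then $\mu_T\le\alpha/8$. For every test,
$$\mu_T\ \ge\ \Pr[c(W)=1\text{ and }W\text{ violates }T]-\alpha/8 .$$

*The algorithm.* We follow the elimination scheme of Valiant [1984]. Estimate every $\mu_T$ by its sample mean, and accept $T$ if the estimate is at most $\alpha/2$. Return the conjunction of the pieces all of whose tests are accepted.

Lemmas 2 and 3 bound $|S_T|$ by a quantity $S$ of the form stated in the theorem. By Hoeffding's inequality, $O(S^2\alpha^{-2}\ln(2N))$ examples make all estimates accurate within $\alpha/4$ with probability at least $2/3$. Each example is processed in time $(n/\varepsilon)^{O(1)}$.

Suppose the estimates are accurate. Then all pieces of $c$ are kept, so the hypothesis covers no negative world. For every accepted test, the probability of a positive world violating it is at most $\alpha/2+\alpha/4+\alpha/8<\alpha$. The error is therefore at most $N\alpha=\varepsilon$. □

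## 4 The Border Line of Polynomial Learnability

In this section the learner has unlimited time and may return any classifier of worlds. A *scenario* consists of a rule, a distribution and a rate. We use Le Cam's two-point method in the following form.

**Lemma 4 (Two scenarios).** *Consider two scenarios with rules $c_1,c_2$ and distributions $\mathcal D_1,\mathcal D_2$. Suppose the laws of one observed example are within $\ell_1$-distance $\eta$. Suppose also that $\mathcal D_1,\mathcal D_2\ge b\nu$, where $b>2\varepsilon$ and $\nu$ is a distribution on worlds covered by $c_1$ but not by $c_2$. Then a learner that succeeds in both scenarios, given the same parameters, needs at least $1/(3\eta)$ examples.*

*Proof.* A successful hypothesis accepts more than half of $\nu$ in the first scenario and less than half in the second. So the laws of the two samples have total variation distance at least $1/3$. For $m$ examples this distance is at most $m\eta$. □

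**Lemma 5 (A mixture that thinning hides).** *For integers $d,\ell\ge1$ and $N=4d^2\ell$ there are reals $a_0,\ldots,a_N$ with*
$$\sum_x a_x=0,\qquad\sum_x|a_x|=1,\qquad a_0\ge4^{-\ell}$$
*such that, for all integers $t\ge2N$, all $q\in(0,1)$ and either sign,*
$$\Big\|\sum_x a_x\,\mathrm{Bin}(t\pm x,q)\Big\|_1\le\sqrt{2t}\,\max\Big\{e^{-d\ell},\ \exp\Big(-\frac{(1-q)t}{4000\,d^2}\Big)\Big\}.$$

*Proof.* As in [De et al., 2017], the $a_x$ are the coefficients of a polynomial with a large constant term and a high-order zero at 1. The complete proof is in appendix A.3. □

We write $a_x^+=\max(a_x,0)$ and $a_x^-=\max(-a_x,0)$. Each of these sequences sums to $1/2$, and $a_0^-=0$.

**Lemma 6 (Hiding a disputed world).** *Let $\varepsilon\le1/10$ and $t\ge6\ln(1/\varepsilon)$. Let $c_1,c_2$ be rules, and let $W_x$, for integers $|x|\le t/2$, be random worlds such that:*

1. *Both rules cover $W_x$ for $x>0$, neither covers it for $x<0$, and only $c_1$ covers $W_0$.*
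2. *For each of the families $([W_x]_p)_{x\ge0}$ and $([W_{-x}]_p)_{x\ge0}$ there are a sign and a randomised procedure, both independent of $x$, that generate its $x$-th member from a sample of $\mathrm{Bin}(t\pm x,p)$.*

*Then learning $\{c_1,c_2\}$ needs at least $\gamma\exp(\gamma\,t^{1/3}\ln^{2/3}(1/\varepsilon))$ examples, where $\gamma>0$ depends only on $p$.*

*Proof.* Let $\ell\ge1$ be the largest integer with $4^{-\ell}>2\varepsilon$. Then $8\ell\le t$, so $d=\lfloor(t/(8\ell))^{1/3}\rfloor\ge1$. We have $8d^2\ell\le t$ and $t/d^2\ge8d\ell$, and $d\ell=\Theta(t^{1/3}\ln^{2/3}(1/\varepsilon))$. Take the $a_x$ of Lemma 5. Identifying a random world with its law, put
$$\mathcal D_1=\sum_{x\ge0}\big(a_x^+W_x+a_x^-W_{-x}\big),\qquad \mathcal D_2=\sum_{x\ge0}\big(a_x^-W_x+a_x^+W_{-x}\big).$$
Label $\mathcal D_1$ by $c_1$ and $\mathcal D_2$ by $c_2$. In both sums the first summands are then positive examples and the second are negative.

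The observed laws therefore differ by $\sum_xa_x[W_x]_p$ on the positive label and by $-\sum_xa_x[W_{-x}]_p$ on the negative label. A randomised procedure cannot increase $\ell_1$-norms. By condition 2 and Lemma 5, the distance is at most $2\sqrt{2t}\,e^{-\Omega(d\ell)}$.

Both distributions contain $W_0$ with weight $a_0>2\varepsilon$, so Lemma 4 applies. Since $d\ell=\Omega(t^{1/3})$, the factor $\sqrt{2t}$ is absorbed by decreasing $\gamma$. □

### 4.1 The size of the numbers

**Theorem 2 (Number restrictions).** *Let $\varepsilon\le1/10$ and $t\ge6\ln(1/\varepsilon)$. Learning the class of the two rules*
$$h(X)\leftarrow[\geq t\ r](X),\qquad h(X)\leftarrow[\geq (t+1)\ r](X)$$
*needs $\gamma\exp(\gamma\,t^{1/3}\ln^{2/3}(1/\varepsilon))$ examples, even on worlds with at most $2t$ facts. The same holds for $\leq(t-1)\ r$ and $\leq t\ r$.*

*Proof.* Let $W_x$ consist of the facts $r(o,b)$, where $b$ ranges over a uniformly random $(t+x)$-subset of $2t$ fixed constants. Its thinning is a uniformly random subset whose size has law $\mathrm{Bin}(t+x,p)$. So Lemma 6 applies. For the at-most restrictions, flip all labels. □

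**Corollary 1.** *The class $\mathcal L_{t(n)}$ is polynomially learnable from thinned worlds if and only if $t(n)=O(\log n)$. For $\varepsilon\le1/n$ and $13\ln(1/\varepsilon)\le t\le n$, the optimal time and the optimal number of examples are both*
$$\exp\big(\Theta(t^{1/3}\ln^{2/3}(1/\varepsilon))\big).$$

*Proof.* Theorem 1 gives the upper bounds. Theorem 2, applied to $\lfloor t/2\rfloor$, gives the lower bound. For $\varepsilon=1/n$ that bound is $n^{\Omega((t/\ln n)^{1/3})}$, which is not polynomial if $t(n)/\ln n$ is unbounded. □

### 4.2 DL-terms on indeterminate variables

Call a term *monotone* if a constant that satisfies it still does so after facts are added to the world.

**Theorem 3 (Terms in local parts).** *Let $C$ be a fixed $\mathcal{ALN}$-term and let $t(n)=O(\log n)$. Extend $\mathcal L_{t(n)}$, with $k\ge2$, by admitting literals $[C](Y)$ in local parts. If $C$ is monotone, the class stays polynomially learnable from thinned worlds. Otherwise $\exp(\Omega(n^{1/3}))$ examples are needed for $\varepsilon=1/10$, already for the two rules*
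$$c_1:\ h(X)\leftarrow[\forall r.P](X),\qquad c_2:\ h(X)\leftarrow[\forall r.P](X),\ r(X,Y),\ [C](Y),$$
*where $r$ and $P$ are new predicates.*

*Proof.* Let $C$ be monotone. If it holds nowhere, replace its literals by $[\bot](X)$. Otherwise write $C$ as a conjunction of chains, omitting those that end in $\geq0\,R$.

A chain beginning with $\forall$ can be falsified in any world by adding a path of new constants whose end violates the final term. The terms $\neg Q$ and $\leq m\,R$ can also be falsified by adding facts. So all chains of $C$ are primitive concepts or at-least restrictions. The extended class is then contained in $\mathcal L_{t(n)}$ for a larger constant $k$, and Theorem 1 applies.

Now let $C$ be non-monotone. Adding facts one at a time, we find a set of facts $V$, a constant $b$ and a fact $f$ such that $b$ satisfies $C$ in $V$ but not in $V\cup\{f\}$. We may assume that they use only predicates of $C$.

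Let $W_0$ consist of $u=\Theta(n)$ disjoint copies of $V\cup\{f\}$, none containing $o$, together with $r(o,b')$ and $P(b')$ for each copy $b'$ of $b$. For $x>0$, obtain $W_x$ by removing $x$ random copies of $f$, and $W_{-x}$ by removing $x$ random $P$-facts.

Condition 1 of Lemma 6 holds. After thinning, the remaining copies of $f$ in $W_x$ form a uniformly random subset of size $\mathrm{Bin}(u-x,p)$. All other facts are independent of this subset, and their law does not depend on $x$. The same is true of the $P$-facts in $W_{-x}$. So Lemma 6 applies with $u$ in place of $t$. □

For trains, "all cars are short" and "some car is loaded" can thus be learned together. With "some car is empty" in place of the second condition, polynomially many examples do not suffice.

The same worlds justify the remark in section 3.1. Take $\ell=1$ and $d=\lfloor(u/8)^{1/3}\rfloor$. The term $\forall r.P$ holds with probability at least $1/2$ under $2\sum_xa_x^+W_{-x}$ and with probability 0 under $2\sum_xa_x^-W_{-x}$. After thinning, these distributions are within distance $\exp(-\Omega(n^{1/3}))$. So Theorem 1 learns rules whose coverage cannot be estimated from polynomially many unlabelled thinned worlds.

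### 4.3 An unknown rate

If erasures are marked, their rate can be read off the data. In a database they are not marked. The result of Goldman and Sloan [1995] for monomials suggests that the labels might make up for this. For relational rules they do not.

**Theorem 4 (The rate must be known).** *Let $u$ be large and $s=1-1/u$. Suppose the learner is told only that the rate is $p$ or $sp$. Then learning the two Horn rules*
$$\begin{aligned}c_1:\ h(X)&\leftarrow r_1(X,Y_1),\ldots,r_u(X,Y_u),\\ c_2:\ h(X)&\leftarrow r_1(X,Y_1),\ldots,r_u(X,Y_u),\ P_1(X),\ldots,P_u(X)\end{aligned}$$
*to error $1/10$ needs $n^{\Omega(\log n)}$ examples, on worlds of size $n=O(u\log u)$.*

*Proof.* Let $m$ be the largest integer with $(1-p)^m\ge u^{-1/2}$, so that $m=\Theta(\log u)$. Take the $a_x$ of Lemma 5 for $\ell=1$ and $d=\lfloor u^{1/6}\rfloor$.

Let $V_x$ contain the facts $r_i(o,b_1),\ldots,r_i(o,b_m)$ for all $i$ in a uniformly random set of $u-x$ indices. Let $U=\{P_1(o),\ldots,P_u(o)\}$. Let $U'$ be $[U]_s$ conditioned on being different from $U$, an event of probability at least $1-1/e$.

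The two scenarios are the following mixtures. All unions have independent parts.

| | rule | rate | first component | second component |
|---|---|---|---|---|
| 1 | $c_1$ | $p$ | $[U\cup V_0]_s$ with weight $\frac12$ | $[U']_s\cup[V_x]_{s^2}$ with weight $a_x^-$ |
| 2 | $c_2$ | $sp$ | $U\cup V_0$ with weight $\frac12$ | $U'\cup[V_x]_s$ with weight $a_x^+$ |

The first component is observed as $[U\cup V_0]_{sp}$ in both scenarios. It is positive in scenario 2. In scenario 1 it is positive unless some $r_i$ has lost all $m$ facts in $[V_0]_s$, which has probability at most $u^{1-m}$.

The second component is negative in both scenarios. In scenario 1 this holds because $a_0^-=0$, so some $r_i$ is absent. In scenario 2 it holds because $U'\ne U$. In both, the summand for $x$ is observed as $[U']_{sp}\cup[V_x]_{s^2p}$.

The number of predicates $r_i$ visible in this summand has law $\mathrm{Bin}(u-x,q)$, where
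$$1-q=(1-s^2p)^m\ge u^{-1/2}.$$
Given that number, the observation does not depend on $x$. By Lemma 5, the observed second components are within distance $\exp(-\Omega(u^{1/6}))$. The laws of one example are therefore within distance $O(u^{1-m})$.

Let $\nu$ be the law of $U'\cup[V_0]_s$, conditioned on being covered by $c_1$. The rule $c_2$ covers none of these worlds. Up to a factor $1-u^{1-m}$, the weight of $\nu$ is at least $(1-1/e)/2$ in scenario 1 and at least $a_0\ge1/4$ in scenario 2. Both weights exceed $1/5$ for large $u$. Lemma 4 gives the bound $\Omega(u^{m-1})=n^{\Omega(\log n)}$. □

Both rules belong to $\mathcal L_0$, so Theorem 1 learns them in polynomial time when the rate is known.

## 5 Summary and Outlook

The local closed world assumption can be replaced by the assumption that facts are missing independently at a known rate. Value restrictions, negated concepts on determinate variables and local Horn parts all remain polynomially learnable. Number restrictions remain so exactly up to logarithmic size. Confining non-monotone terms to determinate variables, which serves efficiency on complete data, is necessary on incomplete data even with unlimited time.

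Several questions remain open. The degree of the polynomial in Theorem 1 grows quickly with $k$ and $1/p$, and we have not optimised it. For constant $\varepsilon$, the exponents in Theorems 1 and 2 differ by a factor $\ln^{2/3}n$. We have no upper bound matching Theorem 4. Finally, our examples lose their facts independently of each other, so a single incomplete database shared by all examples is not covered.

## A. Appendix

### A.1 Proof of Lemma 2

Put
$$M=\lceil(t+1)/p\rceil,\qquad\eta=\frac{\delta}{4M},\qquad\theta=\min\Big\{\frac p4,\ \Big(\frac{\lambda}{t+1}\Big)^{1/3}\Big\}.$$
Then $2M\eta^2\le\delta$ and
$$\ln M+\frac{\ln(1/\eta)}{\theta}+M\theta^2=O(\lambda+t^{1/3}\lambda^{2/3}).\tag{1}$$

*A nonnegative function with low frequencies.* We start with a dual form of the subarc estimate of Borwein and Erdélyi [1997]. Let $F$ be the outer function on the unit disc whose boundary modulus at $e^{i\omega}$ is $\eta^{1-\pi/\theta}$ for $|\omega|\le\theta$ and $\eta$ elsewhere. It is bounded and analytic. The logarithm of its boundary modulus has mean 0, so $F(0)=1$.

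Hence $\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{i\omega})e^{i\omega x}d\omega$ equals 1 for $x=0$ and 0 for integers $x\ge1$. Restricting the integral to $|\omega|\le\theta$ changes it by at most $\eta$. Define
$$\beta(x)=2\,\Big|\frac1{2\pi}\int_{-\theta}^{\theta}F(e^{i\omega})e^{i\omega x}\,d\omega\Big|^2 .$$
Then $\beta\ge0$ on all integers, $\beta(0)\ge2(1-\eta)^2\ge1$, and $\beta(x)\le2\eta^2$ for $x\ge1$. Multiplying out the square gives
$$\beta(x)=\int e^{i\omega x}\,d\mu(\omega)$$
for a complex measure $\mu$ on $[-2\theta,2\theta]$ with $1\le\|\mu\|\le2\eta^{-2\pi/\theta}$.

Put $s(z)=(z-1+p)/p$. For $J\sim\mathrm{Bin}(K,p)$ we have $\mathbb E\,s(z)^J=z^K$.

*The condition $K\ge m$.* Let $\rho=1-4\theta^2/p$, so that $1-p/4\le\rho<1$. For $|\omega|\le2\theta$,
$$|\rho e^{i\omega}-1+p|^2=(p-(1-\rho))^2+2\rho(1-p)(1-\cos\omega)\le p^2-p(1-\rho)+4\theta^2=p^2 .$$
Thus $|s(\rho e^{i\omega})|\le1$. Define
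$$g(j)=\mathrm{Re}\sum_{u=0}^{m-1}\int(\rho e^{i\omega})^{-u}\,s(\rho e^{i\omega})^j\,d\mu(\omega).$$
Then $|g|\le M\|\mu\|e^{8t\theta^2/p}$, which is within the claimed bound by (1). Moreover,
$$\mathbb E\,g(J)=\sum_{u=0}^{m-1}\rho^{K-u}\beta(K-u).$$
All summands are nonnegative. For $K\ge m$ the sum is at most $2M\eta^2\le\delta$. For $K<m$ the summand $u=K$ is at least 1.

*The condition $K\le m$.* Define
$$g_0(j)=\mathrm{Re}\sum_{u=m+1}^{M}\int e^{i\omega u}\,s(e^{-i\omega})^j\,d\mu(\omega).$$
Then $\mathbb E\,g_0(J)=\sum_{u=m+1}^{M}\beta(u-K)$. This lies in $[0,\delta]$ for $K\le m$ and is at least 1 for $m<K\le M$.

Since $|s(e^{-i\omega})|^2\le1+\omega^2/p^2$, all $j\le M$ satisfy
$$|g_0(j)|\le A:=M\|\mu\|e^{2M\theta^2/p^2}.$$
Put $g(j)=g_0(j)$ for $j\le m$ and $g(j)=3A$ for $j>m$. By (1), $g$ is within the claimed bound. There are three cases.

- If $K\le m$, then $g(J)=g_0(J)$, so the mean lies in $[0,\delta]$.
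- If $m<K\le M$, then $g(J)\ge g_0(J)$, so the mean is at least 1.
- If $K>M$, a median of $J$ is at least $\lfloor Kp\rfloor\ge t+1$. So $\Pr[J>m]\ge1/2$, and the mean is at least $3A/2-A/2\ge1$. □

### A.2 Proof of Lemma 3

Let $Z_H(q)$ be the probability that $[V]_q$ contains no member of $H$. This is a polynomial in $q$. For $|y|<1$ expand
$$f_H(y)=Z_H\big((1-y)^{1/\kappa}\big)=\sum_{K\ge0}w_K(H)\,y^K .$$

*The coefficients are nonnegative.* We use induction on $|V|$. If $H$ has no members or contains the empty set, then $Z_H$ is the constant 1 or 0.

Otherwise, the Margulis–Russo formula says that $-Z_H'(q)$ is the sum over $v\in V$ of the probability that $v$ is pivotal. With $S=[V\setminus\{v\}]_q$, this means that $S$ contains no member of $H$ while $S\cup\{v\}$ contains one.

Order $H$, and split this event according to the first member $e$ contained in $S\cup\{v\}$. Necessarily $v\in e$. The part belonging to $e$ requires that $e\setminus\{v\}\subseteq S$ and that $S$ contains no member of
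$$H_{e,v}=\{e'\setminus e:\ e'\in H,\text{ and }v\notin e'\text{ or }e'\text{ precedes }e\}.$$
This is a family on the smaller set $V\setminus e$. Hence
$$-Z_H'(q)=\sum_{e\in H}\sum_{v\in e}q^{|e|-1}Z_{H_{e,v}}(q),$$
and the chain rule gives
$$f_H'(y)=\frac1\kappa\sum_{e\in H}\sum_{v\in e}(1-y)^{-(\kappa-|e|)/\kappa}f_{H_{e,v}}(y).$$
All factors on the right have nonnegative coefficients, and $w_0(H)=Z_H(1)\ge0$. This completes the induction.

Letting $y\to1$ gives $\sum_Kw_K(H)\le1$. Moreover, $w_0(H)$ is 1 if $H$ has no members and 0 otherwise.

*The effect of thinning.* Put $\varrho=p^\kappa$. From $\mathbb E\,Z_{H[B]}(q)=Z_H(pq)$ we get $\mathbb E f_{H[B]}(y)=f_H(1-\varrho+\varrho y)$. Comparing coefficients,
$$\mathbb E\,w_j(H[B])=\sum_Kw_K(H)\Pr[\mathrm{Bin}(K,\varrho)=j].\tag{2}$$

*The estimator.* Let $D=\lceil(2/\varrho)\ln(1/(\varrho\delta))\rceil$ and $L\sim\mathrm{Bin}(D,\varrho)$. Define
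$$g(j)=\Big(-\frac{1-\varrho}{\varrho}\Big)^j\Pr[L\ge j],\qquad G(H)=\sum_{j=0}^{D}g(j)\,w_j(H).$$
Since $\Pr[L\ge j]\le\binom Dj\varrho^j$, we have $|G|\le2^D=\delta^{-O(1)}$.

Let $E_K$ be the mean of $g$ under $\mathrm{Bin}(K,\varrho)$. By (2), $\mathbb E\,G(H[B])=\sum_Kw_K(H)E_K$. Since $E_0=1$, it suffices to show $|E_K|\le\delta$ for $K\ge1$.

The identity $\sum_{j\le L}(-1)^j\binom Kj=(-1)^L\binom{K-1}L$ gives
$$E_K=(1-\varrho)^K\,\mathbb E\Big[(-1)^L\binom{K-1}{L}\Big]=(1-\varrho)^K\,[z^{K-1}]\ \frac1{1-z}\Big(1-\frac{\varrho}{1-z}\Big)^{D},$$
where $[z^{K-1}]$ extracts a coefficient. For $|z|=1-\varrho$, the point $\varrho/(1-z)$ lies on the circle with diameter $[\varrho/(2-\varrho),1]$. Cauchy's estimate therefore yields
$$|E_K|\le\varrho^{-1}(1-\varrho/2)^D\le\delta .$$

*The running time.* If $Z_H$ is not constant, choose a member $\{v_1,\ldots,v_l\}$ of $H$. Splitting on its first missing element gives
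$$Z_H(q)=\sum_{j=1}^{l}q^{j-1}(1-q)Z_{H_j}(q),\qquad H_j=\{e\setminus\{v_1,\ldots,v_{j-1}\}:\ e\in H,\ v_j\notin e\}.$$
As a power series in $y$, the factor $1-q$ has rational coefficients and no constant term. So $D+1$ levels of this recursion determine $w_0,\ldots,w_D$. That takes at most $(\kappa+1)^{D+1}=\delta^{-O(1)}$ calls, each of polynomial cost. □

### A.3 Proof of Lemma 5

*The polynomial.* We use a variant of the dual polynomial of Špalek [2008]. Let $Q=\{0,1\}\cup\{4j^2:1\le j\le d\}$. The divided-difference weights $\prod_{y\in Q\setminus\{x\}}(x-y)^{-1}$, for $x\in Q$, annihilate all polynomials of degree at most $d$. Rescale them to weights $b_x$ with $b_0=1$. Then $A_0(z)=\sum_{x\in Q}b_xz^x$ has a zero of order at least $d$ at 1.

Wallis' product gives
$$|b_1|=\prod_{j=1}^d\frac{4j^2}{4j^2-1}\le\frac\pi2 .$$
For the other weights,
$$|b_{4j^2}|=\frac1{4j^2-1}\prod_{\substack{1\le l\le d\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac1{4j^2-1}\cdot\frac{2\,d!^2}{(d-j)!\,(d+j)!}\le\frac2{4j^2-1}.$$
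So $\sum_x|b_x|\le1+\pi/2+1<4$.

Let $A(z)=\sum_xa_xz^x$ be $A_0(z)^\ell$ divided by the $\ell_1$-norm of its coefficients. It has degree $N$, constant term at least $4^{-\ell}$, and a zero of order at least $D=d\ell$ at 1.

On the closed unit disc we have $|A|\le1$ and $|A^{(D)}|/D!\le\binom ND\le(4ed)^D$. Taylor's formula gives
$$|A(z)|\le\min\big\{1,\ (4ed\,|1-z|)^D\big\}.\tag{3}$$
The same bound holds for the reversed polynomial $A^*(z)=z^NA(1/z)$.

*The thinned mixtures.* Put $z=1-q+q\zeta$. As polynomials in $\zeta$, the two mixtures have the generating functions $z^tA(z)$ and $z^{t-N}A^*(z)$. For $|\zeta|=1$,
$$|z|^2=1-\frac{1-q}{q}\,|1-z|^2 .$$

If $|1-z|\le1/(4e^2d)$, both generating functions have modulus at most $e^{-D}$ by (3). Otherwise their modulus is at most
$$|z|^{t/2}\le\exp\Big(-\frac{(1-q)t}{64e^4d^2}\Big),$$
and $64e^4<4000$.

Each polynomial has at most $2t$ coefficients. By Parseval's identity and the Cauchy–Schwarz inequality, their $\ell_1$-norm is at most $\sqrt{2t}$ times the maximum modulus on $|\zeta|=1$. □
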